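\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}{Fact}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Aud}{\mathrm{Aud}}
\newcommand{\Audk}{\mathrm{Aud}^{\le}}
\newcommand{\Pool}{\mathrm{Pool}}
\newcommand{\open}{\mathrm{open}}
\newcommand{\rate}{\mathrm{rate}}
\newcommand{\Peel}{\textsc{Peel}}
\newcommand{\eb}{\bar\eta}

\title{The Auditing Complexity of Every Hypothesis Class}
\author{Claude}
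\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In auditing, unlabeled examples are free, and the learner pays only for label queries that come back negative. We determine the agnostic auditing complexity of every VC class, up to factors that do not depend on the error level $\eta$. It is governed by a new combinatorial parameter, the \emph{layered star number} $s_L$. If the class has VC dimension $d$ and $s_1$ is finite, then for small $\eta$ the number of negative labels needed to reach error $(1+\alpha)\eta$ is $d/\alpha^2+s_{\log(1/\eta)}$, up to a factor polylogarithmic in $s_1/\alpha$. Consequently, only three rates occur: $\Theta(1)$, $\Theta(\ln(1/\eta))$ and $\Theta(1/\eta)$. When the error level is known, the layered star number is replaced by the cost of labeling a noise-free pool of about $1/\eta$ points. We also show that homogeneous halfspaces under any isotropic log-concave marginal can be learned, at a known error level, with $\tilde O(d/\alpha^2)$ negative labels, however small $\eta$ is.
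\end{abstract}

\section{Introduction}

An investigation that uncovers fraud pays for itself, while an investigation of an honest customer does not. \citet{SSS13} modeled this asymmetry by a variant of active learning called \emph{auditing}, in which a query is charged only when its answer is negative. They showed that auditing can be much cheaper than active learning, even with arbitrary label noise. Let $\eta$ be the error of the best hypothesis. For thresholds, error $(1+\alpha)\eta$ can be reached with $O(1/\alpha^2)$ negative labels if $\eta$ is known, while order $\ln(1/\eta)$ are needed if it is not. For rectangles in $\reals^d$ with a negative interior, their algorithm uses $O(d^2\ln^2(1/\eta)\ln(1/\alpha)/\alpha^2)$ negative labels, where active learning needs $\Omega(d/\eta)$ queries.

Both algorithms scan the data along coordinates, so they say little about other classes. The central question of that paper is how far auditing can reduce the dependence on $\eta$. Its authors also asked whether a logarithmic dependence on $1/\eta$ is compatible with a linear dependence on the dimension, and whether properties of the distribution make auditing useful for classes such as halfspaces.

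We answer the first question for every class. The gain of auditing may be exactly a factor of $\ln(1/\eta)$, so a bound that hides logarithms of $1/\eta$ would not answer it. Our upper and lower bounds differ only by factors independent of $\eta$, and they give a positive answer to the second question as a special case. For the third, we show that log-concavity removes all dependence on $\eta$ for halfspaces.

The closest general results concern active learning with unit costs. \citet{HY15} identified the star number $\mathfrak{s}$ as the relevant parameter, and \citet{Han25} proved that $O(d\eta^2/\epsilon^2)+\tilde O(d\min\{\mathfrak{s},1/\epsilon\})$ queries suffice for excess error $\epsilon$. We borrow from the latter paper the plan of isolating a small region and learning passively inside it. These results do not determine the auditing complexity, since $\mathfrak{s}$ is infinite already for rectangles. Their second term is also a product of two dimensions, which our bounds avoid.

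Our parameter $s_1$ is the star number centered at the all-negative labeling, studied by \citet{Han24}. It is also the non-redundancy of \citet{BCK20}, which \citet{BG25} showed to govern the sparsification of set systems. Like them, we work with the closure of the class under unions, but we use neither sparsifiers nor their entropy method. Centered star numbers appear as well in recent work on active search \citep{DHK26} and on self-directed apple tasting \citep{DPR26}, which study other objectives. For halfspaces, \citet{DKTZ23} showed that a learner that chooses the order of $m$ noise-free uniform points on the sphere makes $O(d\ln\ln m)$ mistakes.

\subsubsection*{Notation and Setup}

Let $[n]=\{1,\ldots,n\}$. The letters $c,C$ denote positive universal constants that may change between occurrences. We make the usual measurability assumptions of VC theory.

Let $\cH\subseteq\{-1,+1\}^{\cX}$ have VC dimension $d$, and let $D$ be a distribution on $\cX\times\{-1,+1\}$. Write $\err(D,h)=\P[h(X)\ne Y]$ and $\eta=\inf_{h\in\cH}\err(D,h)$. A learner may draw any number of examples from $D$ with hidden labels, and may query the label of any example it has drawn. It may be randomized, and it may return any classifier $\hat h$.

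Fix $\alpha\in(0,1/2]$ and $\eta_0\in(0,1/4]$, and put $\eb=\max\{\eta,\eta_0\}$. A learner \emph{succeeds} on $D$ if, with probability at least $3/4$,
\begin{equation}\label{eq:goal}
\err(D,\hat h)\le\eta+\alpha\eb .
\end{equation}
Its \emph{cost} is the largest number of negative answers it can receive in any run. We study three quantities.
\begin{itemize}
\item $\Aud(\alpha,\eta_0)$ is the least cost of a learner that succeeds on every $D$. Such a learner reaches error $(1+\alpha)\eta$ whenever $\eta\ge\eta_0$, without knowing $\eta$.
\item $\Audk(\alpha,\eta_0)$ is the least cost of a learner that succeeds on every $D$ with $\eta\le\eta_0$. This is the case of a known error level.
\item $\Pool(m)$ is the least cost of an algorithm that, given any pool of at most $m$ points labeled by some $h\in\cH$, recovers all the labels with probability at least $3/4$.
\end{itemize}
The parameter $\eta_0$ plays the role of $\eta_{\min}$ of \citet{SSS13} in the first quantity, and of their $\eta_{\max}$ in the second.

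\section{The Cost of Auditing: Summary of Results}

The following structure is what forces a learner to pay.

\begin{definition}
An \emph{$L$-layered star} is a set $S\subseteq\cX$ divided into layers $S_1,\ldots,S_L$, possibly empty, with the following property. For every $j$ and $x\in S_j$, some $h_x\in\cH$ is positive on $x$ and negative on all other points of $S_1\cup\cdots\cup S_j$. The \emph{layered star number} $s_L$ is the supremum of the sizes of $L$-layered stars. A \emph{star} is a $1$-layered star, and $s=s_1$.
\end{definition}

The witness $h_x$ is unconstrained on later layers. A shattered set is a star, so $d\le s$. Our main result is the following.

\begin{theorem}[Unknown error level]\label{thm:main}
Let $\cH$ be any class with $2\le d\le s<\infty$. Let $\eta_0\le 1/(12s)$ and $L=\lceil\log_2(1/\eta_0)\rceil$. Then
\[
c\left(\frac{d}{\alpha^2}+\frac{s_L}{\ln s}+s\right)\;\le\;\Aud(\alpha,\eta_0)\;\le\;C\left(\frac{d}{\alpha^2}+s_L+s\ln^4\frac{s}{\alpha}\right).
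\]
The upper bound holds also for $d=1$, and for all $\eta_0\le1/4$.
\end{theorem}

The two sides are within a factor $O(\ln^4(s/\alpha))$ of each other, for each class separately. Since $s_L\le sL$, the upper bound is $O(d/\alpha^2+s\ln(1/\eta_0))$ as soon as $\ln(1/\eta_0)\ge\ln^4(s/\alpha)$. In this range, for every $2\le d\le s$, some class attains this bound up to a universal constant (Lemma~\ref{lem:tight}). The theorem also classifies the possible rates.

\begin{cor}[Trichotomy]\label{cor:tri}
Fix $\alpha$ and a class with $2\le d<\infty$. As $\eta_0\to0$,
\[
\Aud(\alpha,\eta_0)=
\begin{cases}
\Theta(1)&\text{if }\sup_L s_L<\infty,\\
\Theta(\ln(1/\eta_0))&\text{if }s<\infty\text{ and }\sup_L s_L=\infty,\\
\Theta(1/\eta_0)&\text{if }s=\infty.
\end{cases}
\]
\end{cor}

When the error level is known, all the dependence on it comes from the noise-free problem.

\begin{theorem}[Known error level]\label{thm:known}
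Let $\cH$ be any class with $2\le d\le s<\infty$, and let $m=\lfloor1/(2\eta_0)\rfloor$. Then
\[
c\left(\frac{d}{\alpha^2}+\Pool(m)\right)\;\le\;\Audk(\alpha,\eta_0)\;\le\;C\left(\frac{d}{\alpha^2}+\Pool(m)+s\ln^4\frac{s}{\alpha}\right).
\]
The upper bound holds also for $d=1$, and the lower bound also for $s=\infty$.
\end{theorem}

For $m\ge s\ge2$ we have $\Pool(m)\ge s/4$ (Lemma~\ref{lem:pool}), so the gap is again $O(\ln^4(s/\alpha))$. In particular, $\Audk$ stays bounded as $\eta_0\to0$ if and only if $\Pool(m)$ stays bounded as $m\to\infty$. This is the general form of the phenomenon that \citet{SSS13} found for thresholds.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c}
\textbf{Negative region}&\textbf{Active}&$\Aud$&$\Audk$\\\hline
Affine subspace of $\reals^n$&$\Omega(1/\eta_0)$&$\tilde O(n)$&$\tilde O(n)$\\
Rectangle in $\reals^n$&$\Omega(1/\eta_0)$&$O(n\ln(1/\eta_0))+\tilde O(n)$&$\tilde O(n)$\\
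Halfspace in $\reals^n$, $n\ge3$, any marginal&$\Omega(1/\eta_0)$&$\Omega(1/\eta_0)$&$\Omega(1/\eta_0)$\\
Halfspace in $\reals^n$, isotropic log-concave&$\Omega(n\ln(1/\eta_0))$&&$O(n\ln n)$
\end{tabular}
\caption{Examples for a fixed $\alpha$. Halfspaces are homogeneous, and $\tilde O$ hides only powers of $\ln n$. The active lower bounds are from \citet{HY15} and \citet{BL13}.\label{tab:main}}
\end{table}

Table~\ref{tab:main} lists some consequences. If the negative region is an affine subspace of $\reals^n$, then a layered star is affinely independent, so $s_L=n+1$ for all $L$. If it is a polytope with $k$ prescribed facet normals, then each point of a star is the unique maximizer of one of the normals, so $s\le k$. Scanning along each normal until the first negative answer gives $\Pool(m)\le k$. Rectangles are the case $k=2n$.

Halfspaces have $s=\infty$, by the construction of \citet{Das04}, so a gain requires an assumption on the marginal. Theorem~\ref{thm:half} provides the last row of the table.

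Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:upper} the general algorithm, and Section~\ref{sec:half} the result on halfspaces. The longer proofs are in Appendix~\ref{app:proofs}.

\section{Layered Stars and Lower Bounds}\label{sec:lower}

Let $P_h=\{x: h(x)=+1\}$. Let $\cU$ be the family of finite unions of sets $P_h$ with $h\in\cH$, including the empty union. For a multiset $S$ of points, define
\[
\open(S)=\bigcup\{P_h: h\in\cH,\ P_h\cap S=\emptyset\}.
\]
These are the points that can still be positive once $S$ is known to be negative. Adding points outside $\open(S)$ to $S$ does not change $\open(S)$. Call $x\in S$ \emph{essential} if $x\in\open(S-x)$, where $S-x$ has one copy of $x$ removed.

\begin{fact}\label{fact:basic}
\emph{(i)} The essential points of any multiset form a star.
\emph{(ii)} The VC dimension of $\cU$ is $s$.
\emph{(iii)} If $L'\le L$, then $s_{L'}\le s_L\le (L/L')s_{L'}$.
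\emph{(iv)} If $\sup_Ls_L=\infty$, then $s_L\ge L$ for all $L$.
\end{fact}

\begin{proof}
Part (i) restates the definitions. Part (ii) is known \citep{BCK20,Han24}: unions of witnesses shatter a star, and a union that picks out a single point of a set has a member that does the same. For (iii), add empty layers, or keep the $L'$ largest layers. For (iv), take $L$ points of a layered star, order them by layer, and give each a layer of its own.
\end{proof}

\subsection{The Realizable Case}

The next bounds follow from standard arguments. The upper bound uses the closure algorithm \citep{HSW90} as a selective sampler \citep{CAL94}, with a leave-one-out analysis in the spirit of \citet{Han16}.

\begin{lemma}\label{lem:pool}
$\frac34\min\{s,m\}-1\le\Pool(m)\le Cs\ln(2m)$.
\end{lemma}

\begin{proof}
Take a star of $n=\min\{s,m\}$ points, and make one uniformly random point positive. Fix the randomness of an algorithm of cost $Q$. If all answers are negative, it queries at most $Q$ points and then makes one guess. It therefore identifies the positive point in at most $Q+1$ of the $n$ cases, so $Q+1\ge3n/4$.

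For the upper bound, visit the pool in random order. Query a point if it lies in $\open(S)$, where $S$ holds the negative points seen so far. Otherwise the point is certainly negative. The $t$'th point is paid for only if it is essential among the negative points in the first $t$ positions, which has probability at most $s/t$. Sum over $t$ and apply Markov's inequality.
\end{proof}

\subsection{The Agnostic Case}

With noise, a witness need not be exactly right. It suffices that its errors weigh less than the point it witnesses.

\begin{lemma}\label{lem:search}
Let $x_1,\ldots,x_n$ be distinct points with weights $m_1\ge\cdots\ge m_n\ge3\eta_0$ whose sum is at most $1$. Suppose that for each $i$, some $h_i\in\cH$ is positive on $x_i$, and the other points on which it is positive have total weight at most $m_i/3$. Then $\Aud(\alpha,\eta_0)\ge3n/4-1$.
\end{lemma}

\begin{proof}
Scale the weights up so that they sum to $1$. Let $D_i$ have this marginal, with only $x_i$ labeled positive. For $D_i$ we have $\eb\le m_i/3$, so Eq.~\eqref{eq:goal} gives $\err(D_i,\hat h)<m_i$. Hence $x_i$ is the first point in the list that $\hat h$ labels positive, and a successful run identifies $i$. The unlabeled data does not depend on $i$, so the counting argument of Lemma~\ref{lem:pool} applies.
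\end{proof}

The term $d/\alpha^2$ is the lower bound of \citet[Lemma 2.1]{SSS13}. In our notation, for $d\ge2$,
\begin{equation}\label{eq:vclower}
\Aud(\alpha,\eta_0)\ge\Audk(\alpha,\eta_0)\ge cd/\alpha^2 .
\end{equation}
It comes from \citet{BDL09}, who show that for $2\epsilon\le\eta\le1/4$, reaching excess error $\epsilon$ with probability $1/2$ takes $\Omega(d\eta^2/\epsilon^2)$ queries. In their construction, every informative query is negative with probability at least $1/4$.

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:main} and~\ref{thm:known}]
Let $L'=\lfloor\log_{4s}(1/(3\eta_0))\rfloor$. Under the assumptions of Theorem~\ref{thm:main}, $1\le L'\le L$ and $L'\ge cL/\ln s$. Take a largest $L'$-layered star, and give weight $(4s)^{-j}$ to each point of layer $j$. Each layer has at most $s$ points. So for every $j\ge0$, the layers after $j$ have total weight at most $(4s)^{-j}s/(4s-1)\le(4s)^{-j}/3$. Lemma~\ref{lem:search} now gives $\Aud\ge s_{L'}/4$, and Fact~\ref{fact:basic}(iii) gives $s_{L'}\ge\max\{s,cs_L/\ln s\}$.

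For Theorem~\ref{thm:known}, run a learner on the uniform distribution over a realizable pool of at most $m$ points. An error of at most $\alpha\eta_0<1/m$ means that the whole pool is labeled correctly, so $\Audk\ge\Pool(m)$. In both cases, combine the bound with Eq.~\eqref{eq:vclower}.
\end{proof}

\begin{lemma}\label{lem:tight}
For all $2\le d\le s<\infty$ there is a class with these parameters for which $\Aud(\alpha,\eta_0)\ge c\big(d/\alpha^2+s\ln(1/(s\eta_0))\big)$ whenever $\eta_0\le1/(12s)$.
\end{lemma}

\begin{proof}
Let $\cX=[s]\times\{1,2,\ldots\}$, and let the positive sets be the unions of at most $d$ tails $\{i\}\times\{j,j+1,\ldots\}$. A star contains at most one point for each $i$, so the parameters are $d$ and $s$. Give weight $4^{-j}/s$ to $(i,j)$ for $j\le\log_4(1/(3s\eta_0))$. Apply Lemma~\ref{lem:search}, with single tails as witnesses, and Eq.~\eqref{eq:vclower}.
\end{proof}

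\section{Auditing for a General Hypothesis Class}\label{sec:upper}

Since unlabeled data is free, we may assume that $D$ is uniform on a finite pool $\cX$ with fixed hidden labels. Appendix~\ref{app:main} removes this assumption. For $A\subseteq\cX$, let $\mu(A)$ be the mass of $A$, and let $\pi(A)$ and $\nu(A)$ be the masses of its positive and negative points. The learner knows $\mu=\pi+\nu$. The classifier with positive set $A$ has error
\begin{equation}\label{eq:err}
\err(A)=\pi(\cX\setminus A)+\nu(A)=\pi(\cX)-\mu(A)+2\nu(A).
\end{equation}
Let $P^*$ be the positive set of an optimal $h^*\in\cH$, so that $\eta=\pi(\cX\setminus P^*)+\nu(P^*)$.

A \emph{sample of $K$ at rate $\lambda$} contains an independent Poisson$(\lambda\mu(x))$ number of copies of each $x\in K$. We count every negative copy that is queried, so querying the whole sample costs $\lambda\nu(K)$ in expectation. We fix the constants
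\[
\delta=1/100,\qquad\tau=\delta/8,\qquad\rho=1-\tau .
\]

The aim is to find a region $\Delta$ with $\nu(\Delta)=O(\eb)$, outside which the constant prediction $-1$ is almost as good as $h^*$. By Eq.~\eqref{eq:err}, learning inside $\Delta$ then only requires estimating $\nu$, and $O(d/\alpha^2)$ negative points suffice for that. We find $\Delta$ in two stages. The first reduces the negative mass to $\mathrm{poly}(s)\,\eb$ and carries all the dependence on $\eta_0$. The second removes the factor $\mathrm{poly}(s)$.

\subsection{Coarse Localization}

Call a region $R$ \emph{$M$-good} if
\[
\nu(R)\le M\eb\qquad\text{and}\qquad\pi(P^*\setminus R)\le\nu(P^*\setminus R).
\]
The second condition says that predicting $-1$ outside $R$ is no worse than following $h^*$ there. If the error level is known, such a region comes from a sample that is too small to contain noise.

\begin{lemma}\label{lem:locknown}
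Suppose that $\eta\le\eta_0$, and let $m=\lfloor\delta/\eta_0\rfloor$. With $C\,\Pool(m)$ negative labels, one can find a region that is $Cs$-good with probability at least $1-3\delta$.
\end{lemma}

\begin{proof}
Draw $m$ points, and let $S$ be the negative ones. With probability at least $1-\delta$, all labels agree with $h^*$, and then $P^*\subseteq\open(S)$. In that case, a majority vote over a constant number of runs of the pool algorithm recovers $S$ with probability at least $1-\delta$. Return $\open(S)$. By exchangeability of $m+1$ points and Fact~\ref{fact:basic}(i), $\E\,\nu(\open(S))\le s/(m+1)\le s\eta_0/\delta$. Apply Markov's inequality.
\end{proof}

If the error level is unknown, Algorithm~\ref{alg:loc} acts as if there were no noise, and tests each region it discards. It may run well past the point where noise first affects it. This turns out to be harmless: if it runs far enough without a failed test, then the part of $P^*$ it has discarded is mostly negative. Only a window of $O(\ln(2s))$ stopping times is dangerous, and a random step backwards is likely to avoid that window.

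\begin{algorithm}[ht]
\caption{Localization with an unknown error level}\label{alg:loc}
\begin{algorithmic}[1]
\STATE $L\leftarrow\lceil\log_2(1/\eta_0)\rceil$, $B\leftarrow8/\delta^2$, $W\leftarrow\lceil\log_2(8s/\delta^2)/\delta\rceil$, $R_0\leftarrow\open(\emptyset)$.
\FOR{$j=1$ to $L$}
\STATE Draw a sample $S_j$ of $\cX$ at rate $2^j$, and query those of its points that lie in $R_{j-1}$.
\STATE $R_j\leftarrow\open(\text{the negative points found in }S_1,\ldots,S_j)$.
\STATE Query a fresh sample of $R_{j-1}\setminus R_j$ at rate $B2^j$. Round $j$ \emph{fails} if a positive label appears.
\ENDFOR
\STATE Let $\hat\jmath$ be the number of rounds before the first failure, or $L$ if no round fails.
\STATE Draw $V$ uniformly from $[W]$, set $j_0\leftarrow\max\{0,\hat\jmath-V\}$, and return $R_{j_0}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:loc}
Algorithm~\ref{alg:loc} receives at most $Cs_L$ negative labels in expectation. With probability at least $1-6\delta$, its output is $(2s)^C$-good.
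\end{lemma}

\subsection{Refinement}

In the second stage, the samples do contain noise. The usual response is to keep every point on which some statistically plausible hypothesis is positive. Bounding the mass of that region multiplies a deviation of order $d$ by a star number.

Algorithm~\ref{alg:peel} instead peels off a single member of $\cU$, one that maximizes an empirical score, and then repeats on what is left. The peeled points are kept, and the rest are discarded. This may discard part of $P^*$. However, $\cU$ is closed under unions, so the part of $P^*$ left behind must have a non-positive score. Its total mass is then at most about the negative mass of $P^*$ that was left \emph{one step earlier}. This statement concerns one fixed set, so it involves no uniform convergence. The delay of one step is absorbed by stopping after a random number of steps, with probabilities that increase geometrically.

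To choose a sampling rate, let the points of $R$ arrive as a Poisson process in time with intensity $\mu$, and query them. Let $\rate(R,n)$ be the arrival time of the $n$'th negative point. If $\nu(R)=0$, this process eventually shows, at no cost, that all of $R$ is positive.

\begin{algorithm}[ht]
\caption{$\Peel(R,n,k)$}\label{alg:peel}
\begin{algorithmic}[1]
\STATE $\lambda\leftarrow\rate(R,n)$. If $R$ has no negative point, return $R$.
\STATE $K_0\leftarrow R$.
\FOR{$i=1$ to $k$}
\STATE Query a fresh sample of $K_{i-1}$ at rate $\lambda$.
\STATE Let $\hat\nu_i(A)$ be the number of its negative points in $A$, divided by $\lambda$.
\STATE Choose $A_i\in\cU$ that maximizes $F_i(A)=\rho\,\mu(A\cap K_{i-1})-\hat\nu_i(A)$.
\STATE $K_i\leftarrow K_{i-1}\setminus A_i$.
\ENDFOR
\STATE Draw $I\in[k]$ with $\P[I=i]$ proportional to $\rho^{-i}$, and return $G=R\setminus K_I$.
\end{algorithmic}
\end{algorithm}

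\begin{lemma}\label{lem:peel}
For $n\ge2$, $\Peel(R,n,k)$ receives at most $(k+1)n$ negative labels in expectation. Its output $G$ and the discarded set $K=R\setminus G$ satisfy
\begin{align}
\E\,\pi(P^*\cap K)&\le3\tau\,\E\,\nu(P^*\cap K)+\rho^{k-2}\,\nu(P^*\cap R),\label{eq:safe}\\
\tau\,\E\,\nu(G)&\le\min\{2\eta,\ \E\,\pi(G)\}+Ck\sqrt{s/n}\;\nu(R).\label{eq:shrink}
\end{align}
\end{lemma}

The last term in Eq.~\eqref{eq:safe} is exponentially small in $k$, and it is proportional to the noise inside $P^*$ rather than to $\nu(R)$. We can therefore apply $\Peel$ repeatedly, halving the negative mass each time. Algorithm~\ref{alg:refine} does this in its inner loop. Its outer loop re-examines the discarded points, and converts the bound in expectation into a guarantee for a small $\alpha$.

\begin{algorithm}[ht]
\caption{Refinement}\label{alg:refine}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a region $R$, $M\ge2$, $\alpha$.
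\STATE $T\leftarrow\lceil\log_2(2/\alpha)/\delta\rceil$, $J\leftarrow\lceil\log_2M\rceil+1$, $k\leftarrow2+\lceil\ln(J/\tau)/\tau\rceil$, $n\leftarrow\lceil Ck^2s\rceil$, $Q_0\leftarrow R$.
\FOR{$t=1$ to $T$}
\STATE $G\leftarrow Q_{t-1}$. Repeat $J-1$ times: $G\leftarrow\Peel(G,n,k)$.
\STATE $G_t\leftarrow\Peel(G,T^2n,k)$, and $Q_t\leftarrow Q_{t-1}\setminus G_t$.
\ENDFOR
\STATE Draw $\hat t$ uniformly from $[T]$, and set $\Delta\leftarrow R\setminus Q_{\hat t}$.
\STATE Query a fresh sample of $\Delta$ at rate $\rate(\Delta,\lceil Cd/\alpha^2\rceil)$, and form $\hat\nu$ as in $\Peel$. If $\Delta$ has no negative point, set $\hat\nu=0$.
\STATE Choose $h\in\cH$ that maximizes $\mu(P_h\cap\Delta)-2\hat\nu(P_h)$.
\STATE Return the classifier with positive set $P_h\cap\Delta$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:refine}
Let $M\le(2s)^C$. Algorithm~\ref{alg:refine} receives $O(d/\alpha^2+s\ln^4(s/\alpha))$ negative labels in expectation. If $R$ is $M$-good, then with probability at least $1-4\delta$ its output has error at most $\eta+\alpha\eb$.
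\end{lemma}

Running Algorithm~\ref{alg:refine} on the region from Lemma~\ref{lem:loc} gives the upper bound of Theorem~\ref{thm:main}. Running it on the region from Lemma~\ref{lem:locknown} gives that of Theorem~\ref{thm:known}. Both use a number of unlabeled examples polynomial in $s$, $1/\alpha$ and $1/\eta_0$.

\section{Halfspaces}\label{sec:half}

For a unit vector $w\in\reals^d$, let $h_w(x)=+1$ if and only if $w\cdot x\ge0$. Under an isotropic log-concave marginal, active learning of this class to error $\epsilon$ takes $\Omega(d\ln(1/\epsilon))$ queries, even without noise \citep{BL13}. Auditing removes the logarithm, even with noise.

\begin{theorem}\label{thm:half}
Let $\cH$ be the class of homogeneous halfspaces in $\reals^d$, with $d\ge2$. There is a learner of cost
\[
O\left(d\ln d+\frac{d\ln^2(1/\alpha)}{\alpha^2}\right)
\]
that succeeds on every $D$ with an isotropic log-concave marginal and $\eta\le\eta_0$.
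\end{theorem}

The learner first uses margin-based active learning \citep{BBZ07,BL13} to find a vector $w$ within distance $O(1/d^2)$ of the optimum. At this scale, the density is nearly constant along most short segments in direction $w$. The learner then picks $O(d)$ random thin tubes around such segments, and scans each tube from its positive end. One negative label locates the boundary in a tube to within $O(\eta_0)$. The tubes are random, so the noise can spoil only a small fraction of them, and a robust linear fit recovers the optimum to within $O(\eta_0)$. One more margin-based step gives Eq.~\eqref{eq:goal}.

Searching along transversal lines is familiar from \citet{CN08}, and the fit uses a small-ball argument in the sense of \citet{Men15}. Filling the tubes takes a number of unlabeled examples that is exponential in $d$.

\section{Conclusion and Future Directions}

We have determined how the agnostic auditing complexity of any VC class depends on the error level. If the level is unknown, the dependence is given by the layered star number. If it is known, the dependence is that of labeling a noise-free pool. For halfspaces with a log-concave marginal and a known error level, there is no dependence at all.

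Some questions remain. Our general bounds leave a gap that is polylogarithmic in $s/\alpha$, and we do not know how much of it can be closed. The general learner is improper, and it needs exact maximization over $\cU$, which may be computationally hard. For halfspaces, it would be interesting to obtain Theorem~\ref{thm:half} with polynomially many unlabeled examples. Finally, that theorem shows that a fixed marginal can be far easier than the worst case. A characterization for each marginal, precise enough to detect factors of $\ln(1/\eta)$, is still missing.

\appendix

\section{Proofs omitted from the text}\label{app:proofs}

\subsection{Standard results from probability}

\begin{theorem}[VC bound; see \citealp{DL01}]\label{thm:vc}
Let $\cF$ have VC dimension at most $v$, where $v\ge1$. Let $P_n$ be the empirical measure of $n$ independent points from $P$, and let $Z=\sup_{A\in\cF}|P_n(A)-P(A)|$. Then $\E Z\le C\sqrt{v/n}$, and $Z\le C\sqrt{(v+\ln(1/\gamma))/n}$ with probability at least $1-\gamma$.
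\end{theorem}

We also use the Mecke identity. If a multiset $S$ contains an independent Poisson$(\kappa(x))$ number of copies of each $x$ in a finite set, then for every $\phi\ge0$,
\begin{equation}\label{eq:mecke}
\E\sum_{x\in S}\phi(x,S-x)=\sum_x\kappa(x)\,\E\,\phi(x,S).
\end{equation}

\begin{lemma}\label{lem:sample}
Let $\nu(R)>0$, $n\ge2$ and $\lambda=\rate(R,n)$. Let $K\subseteq R$ be chosen before a fresh sample of $K$ at rate $\lambda$ is drawn, and form $\hat\nu$ from this sample as in Algorithm~\ref{alg:peel}. Given the past, $\hat\nu(A)$ has mean $\nu(A\cap K)$. The sample has at most $n$ negative points in expectation. If $\cF$ has VC dimension at most $v$, where $v\ge1$, then
\[
\E\max_{A\in\cF}|\hat\nu(A)-\nu(A\cap K)|\le C\sqrt{v/n}\;\nu(R).
\]
\end{lemma}

\begin{proof}
The variable $\lambda$ has a Gamma distribution, with $\E\lambda=n/\nu(R)$ and $\E[1/\lambda]=\nu(R)/(n-1)$. Given the past, the number $N$ of negative points is Poisson with mean $\lambda\nu(K)$, and these points are independent draws from $\nu$ conditioned on $K$. This gives the first two claims. By Theorem~\ref{thm:vc} applied given $N$, the conditional mean of the maximum is at most
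\[
\frac{C\,\E\sqrt{vN}+\E|N-\lambda\nu(K)|}{\lambda}\le C\sqrt{v\,\nu(R)/\lambda}.
\]
Average over $\lambda$ using Jensen's inequality.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:loc}]
Let $N_j$ be the multiset of all negative points of $S_1,\ldots,S_j$, queried or not. The unqueried points of $S_j$ lie outside $R_{j-1}$, so by induction $R_j=\open(N_j)$. For the analysis, define $S_j$ and $R_j$ in the same way for $j>L$. The sets $R_j$ are decreasing.

\emph{Cost.} Let $E_j$ be the set of negative points of $S_j$ that are essential in $N_j$. By Eq.~\eqref{eq:mecke}, $\E|E_j|=2^j\,\E\,\nu(R_j)$. Each $x\in E_j$ has a hypothesis that is positive on $x$ and negative on all of $N_j-x$. Thus $E_1,\ldots,E_L$ are the layers of an $L$-layered star, and $|E_j|\le s$ for every $j$. It follows that
\begin{equation}\label{eq:layers}
\sum_{j=1}^L2^j\,\E\,\nu(R_j)\le s_L,\qquad\text{and}\qquad\E\,\nu(R_j)\le s2^{-j}\ \text{ for all }j\ge0.
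\end{equation}
The expected cost is at most $\sum_{j=1}^L(1+B)2^j\,\E\,\nu(R_{j-1})\le2(1+B)(1+s_L)$.

\emph{Negative mass.} Let $j_1$ be the largest integer with $(1+B)2^{j_1+1}\eb\le\delta$. Then $j_1\le L$ and $2^{-j_1}\le C\eb$. With probability at least $1-\delta$, $h^*$ is correct on every point drawn in the rounds $j\le j_1$, including the test samples. In that case $P^*\subseteq R_j$ in these rounds, and none of them fails. Hence $\hat\jmath\ge j_1$, and $R_{j_0}\subseteq R_{\max\{0,j_1-W\}}$. By Eq.~\eqref{eq:layers} and Markov's inequality, with probability at least $1-\delta$ the latter set has negative mass at most $s2^{W-j_1}/\delta\le(2s)^C\eb$.

\emph{The discarded part of $P^*$.} Let $a=\nu(P^*)$. If $a=0$, then $P^*\subseteq R_j$ for all $j$, and we are done. Otherwise, let $j_-$ be the least $j\ge0$ with $2^{j+2}a>\delta$, and let $j_+=j_-+\lceil\log_2(8s/\delta^2)\rceil$. Note that $2^{-j_-}<4a/\delta$. Let $Y$ be the sum of $\pi(R_{j-1}\setminus R_j)$ over the rounds $j_-<j\le L$ that do not fail. Each of the following events has probability at least $1-\delta$.
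\begin{enumerate}
\item $P^*\subseteq R_{j_-}$. This is certain if $j_-=0$. Otherwise, the expected number of points of $N_{j_-}$ in $P^*$ is at most $2^{j_-+1}a\le\delta$.
\item $\nu(R_{j_+})\le a/2$. Indeed, Eq.~\eqref{eq:layers} gives $\E\,\nu(R_{j_+})\le\delta a/2$.
\item $Y\le a/2$. If $\pi(R_{j-1}\setminus R_j)=p$, then round $j$ passes its test with probability $e^{-B2^jp}$, and $pe^{-B2^jp}\le1/(B2^j)$. Hence $\E Y\le2^{-j_-}/B\le\delta a/2$.
\item $j_0$ is not strictly between $j_-$ and $j_+$. Given $\hat\jmath$, at most $\log_2(8s/\delta^2)\le\delta W$ values of $V$ violate this.
\end{enumerate}
Suppose that all four hold. If $j_0\le j_-$, then $P^*\setminus R_{j_0}$ is empty. If $j_0\ge j_+$, then, since no round up to $j_0$ failed,
\[
\pi(P^*\setminus R_{j_0})\le Y\le a/2\le\nu(P^*\setminus R_{j_0}).
\]
The total failure probability is at most $6\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:peel}]
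The claims are trivial if $\nu(R)=0$, so assume that $\nu(R)>0$. The bound on the cost follows from Lemma~\ref{lem:sample}.

We first prove Eq.~\eqref{eq:safe}. The score $F_i$ is additive over disjoint sets, and $A_i\cup P^*\in\cU$. The maximality of $A_i$ therefore gives $F_i(P^*\setminus A_i)\le0$, which means that
\[
\rho\,\mu(P^*\cap K_i)\le\hat\nu_i(P^*\setminus A_i)\le\hat\nu_i(P^*).
\]
Given the past, the right-hand side has mean $\nu(P^*\cap K_{i-1})$. Writing $f_i=\E\,\nu(P^*\cap K_i)$ and $g_i=\E\,\pi(P^*\cap K_i)$, we obtain
\[
f_i+g_i\le f_{i-1}/\rho .
\]
Let $p_i=\P[I=i]$, so that $p_{i+1}=p_i/\rho$ and $p_1\le\rho^{k-1}$. Then
\[
\sum_{i=1}^kp_i(f_i+g_i)\le\frac{p_1f_0}{\rho}+\frac1{\rho^2}\sum_{i=1}^{k-1}p_if_i\le\rho^{k-2}f_0+(1+3\tau)\sum_{i=1}^kp_if_i .
\]
Since $I$ is independent of the samples, subtracting $\sum_ip_if_i$ gives Eq.~\eqref{eq:safe}.

For Eq.~\eqref{eq:shrink}, let $Z_i=\max_{A\in\cU}|\hat\nu_i(A)-\nu(A\cap K_{i-1})|$. By Fact~\ref{fact:basic}(ii) and Lemma~\ref{lem:sample}, $\E Z_i\le C\sqrt{s/n}\,\nu(R)$. For every $A\in\cU$, the score $F_i(A)$ is within $Z_i$ of
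\[
\rho\,\pi(A\cap K_{i-1})-\tau\,\nu(A\cap K_{i-1}).
\]
Let $D_i=A_i\cap K_{i-1}$, so that $G$ is the disjoint union of $D_1,\ldots,D_I$. From $F_i(A_i)\ge F_i(\emptyset)=0$ we get
\begin{equation}\label{eq:onepeel}
\tau\,\nu(D_i)\le\pi(D_i)+Z_i .
\end{equation}
Summing over $i\le I$ gives $\tau\nu(G)\le\pi(G)+\sum_{i\le k}Z_i$. Next, $F_1(A_1)\ge F_1(P^*)$ rearranges to
\[
\rho\,\pi(K_1)+\tau\,\nu(D_1)\le\rho\,\pi(R\setminus P^*)+\tau\,\nu(P^*\cap R)+2Z_1\le\eta+2Z_1 .
\]
The sets $D_2,\ldots,D_k$ are disjoint subsets of $K_1$. Applying Eq.~\eqref{eq:onepeel} to them, and using $\rho\ge1/2$,
\[
\tau\,\nu(G)\le\tau\,\nu(D_1)+\pi(K_1)+\sum_{i=2}^kZ_i\le2\eta+4\sum_{i=1}^kZ_i .
\]
Take expectations in the two bounds on $\tau\nu(G)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
By Lemmas~\ref{lem:peel} and~\ref{lem:sample}, the expected cost is $O(Tk^3s(J+T^2)+d/\alpha^2)$. Both $T$ and $J$ are $O(\ln(s/\alpha))$, and $k^3=O(J)$. This gives the stated bound. From now on, assume that $R$ is $M$-good.

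\emph{One iteration.} Fix $t$ and condition on $Q_{t-1}$. The $J$ calls to $\Peel$ discard disjoint sets whose union is $Q_t$. Sum Eq.~\eqref{eq:safe} over these calls. Since $\rho^{k-2}\le\tau/J$, we get
\begin{equation}\label{eq:iter1}
\E\,\pi(P^*\cap Q_t)\le4\tau\,\nu(P^*\cap Q_{t-1}).
\end{equation}
Choose the constant in $n$ so that $Ck\sqrt{s/n}\le\tau/2$ in Eq.~\eqref{eq:shrink}. Each of the first $J-1$ calls then turns a negative mass $u$ into an expected negative mass of at most $2\eta/\tau+u/2$. After these calls, the expected negative mass is at most $4\eta/\tau+2^{1-J}M\eb\le5\eb/\tau$. The last call returns a subset of its input and uses $T^2n$ in place of $n$. Therefore
\begin{equation}\label{eq:iter2}
\E\,\nu(G_t)\le\frac{5\eb}{\tau}\qquad\text{and}\qquad\E\,\nu(G_t)\le\frac{\E\,\pi(G_t)}{\tau}+\frac{3\eb}{\tau T}.
\end{equation}

\emph{Inside $\Delta$.} Use the first bound of Eq.~\eqref{eq:iter2} for $t=1$, and the second for $t\ge2$. The sets $G_2,\ldots,G_T$ are disjoint subsets of $Q_1$. By Eq.~\eqref{eq:iter1},
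\[
\E\,\pi(Q_1)\le\pi(\cX\setminus P^*)+4\tau\nu(P^*)\le\eta .
\]
Hence $\E\,\nu(\Delta)\le9\eb/\tau$, and $\nu(\Delta)\le9\eb/(\tau\delta)$ with probability at least $1-\delta$.

\emph{Outside $\Delta$.} Let $a_t=\nu(P^*\cap Q_t)$ and $b_t=\pi(P^*\cap Q_t)$. By Eq.~\eqref{eq:iter1} and Markov's inequality, $b_{\hat t}\le a_{\hat t-1}/2$ with probability at least $1-8\tau=1-\delta$. The sequence $a_t$ is non-increasing, and $a_0\le\eta$. So at most $\log_2(2/\alpha)\le\delta T$ indices $t$ satisfy both $a_t<a_{t-1}/2$ and $a_{t-1}>\alpha\eta$. With probability at least $1-\delta$, $\hat t$ is not one of them. When both events hold,
\[
b_{\hat t}\le a_{\hat t}+\alpha\eta/2 .
\]
The complement of $\Delta$ is the disjoint union of $\cX\setminus R$ and $Q_{\hat t}$. Since $R$ is $M$-good,
\[
\err(P^*\cap\Delta)=\eta+\big(\pi(P^*\setminus R)-\nu(P^*\setminus R)\big)+(b_{\hat t}-a_{\hat t})\le\eta+\alpha\eta/2 .
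\]

\emph{The last step.} Let $Z=\max_{h\in\cH}|\hat\nu(P_h)-\nu(P_h\cap\Delta)|$. By Eq.~\eqref{eq:err}, the output has error at most $\err(P^*\cap\Delta)+4Z$. Suppose that $\nu(\Delta)\le9\eb/(\tau\delta)$, and take the constant in $Cd/\alpha^2$ large enough. Lemma~\ref{lem:sample} and Markov's inequality then give $4Z\le\alpha\eb/2$ with probability at least $1-\delta$.
\end{proof}

\subsection{Proofs of the main results}\label{app:main}

\begin{proof}[Proof of the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:known}]
Draw a pool $S$ from $D$, and regard its entries as distinct points. Repeated points increase none of $d$, $s$, $s_L$ and $\Pool$. On the uniform distribution over $S$, run Algorithm~\ref{alg:loc}, or the procedure of Lemma~\ref{lem:locknown}, followed by Algorithm~\ref{alg:refine}. Use the parameters $\alpha/4$ and $2\eta_0$.

Every set $\open(\cdot)$ computed on the pool is the trace of a member of $\cU$. The positive set of the output is therefore built from $N=O(TJk)$ members of $\cU$ by a sequence of $O(N)$ set operations. The same sequence defines a classifier on the original domain. There are $2^{O(N\ln N)}$ such sequences. By Sauer's lemma and Fact~\ref{fact:basic}(ii), all possible outputs, together with $\cH$, lie in a fixed class whose VC dimension is polynomial in $s$ and $N$.

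Let $\epsilon=\alpha\eta_0/4$. By Theorem~\ref{thm:vc}, a pool of polynomial size ensures, with probability at least $1-\delta$, that every classifier in this class has errors on $S$ and on $D$ that differ by at most $\epsilon$. The best error on $S$ then satisfies $\eta_S\le\eta+\epsilon\le2\eb$. In particular, $\eta\le\eta_0$ implies $\eta_S\le2\eta_0$, as Lemma~\ref{lem:locknown} requires. Outside a further event of probability at most $10\delta$, the lemmas give
\[
\err(D,\hat h)\le\eta_S+\frac\alpha4\max\{\eta_S,2\eta_0\}+\epsilon\le\eta+\alpha\eb .
\]

Finally, stop the learner when its number of negative answers reaches $1/\delta$ times the bound on its expectation. This gives the stated cost in every run, and adds at most $\delta$ to the failure probability. The total is $12\delta<1/4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tri}]
The first two cases follow from Theorem~\ref{thm:main}. In the second, Fact~\ref{fact:basic} gives $L\le s_L\le sL$. If $s=\infty$, apply Lemma~\ref{lem:search} to a star of $\lfloor1/(3\eta_0)\rfloor$ points of equal weight. For the matching upper bound, use the passive learner of \citet{MQZ26}. From $n$ labeled examples it achieves excess error $O(\sqrt{\eta d/n}+d/n)$ with probability at least $3/4$, so $n=O(d/(\alpha^2\eta_0))$ suffices for Eq.~\eqref{eq:goal}.
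\end{proof}

\subsection{Proofs for Section~\ref{sec:half}}

Here $\mu$ is an isotropic log-concave distribution on $\reals^d$ with density $f$. We use the following known properties \citep{Fra97,LV07,KLT09,BL13}.

\begin{fact}\label{fact:lc}
\emph{(i)} Every one- or two-dimensional marginal of $\mu$ has density at most $Ce^{-c\|y\|}$ at every $y$, and at least $c$ for $\|y\|\le1/9$.
\emph{(ii)} For unit vectors $u,w$, we have $c\|u-w\|\le\mu(h_u\ne h_w)\le C\|u-w\|$.
\emph{(iii)} $f(x)\le e^df(0)$ for all $x$, and $f(x)\ge e^{-d}f(0)$ for $\|x\|\le1/9$.
\end{fact}

By (ii), the error is continuous on the sphere, so an optimal unit vector $w^*$ exists. The first lemma is the standard margin-based step.

\begin{lemma}\label{lem:margin}
Let $\beta\in(0,1/2]$, and suppose that we are given $\theta$ and a unit vector $w$ with $\|w-w^*\|\le\theta$. With $O((d+\ln(1/\gamma))\ln^2(1/\beta)/\beta^2)$ queries, one can find $w'$ such that $\err(D,h_{w'})\le\eta+\beta\theta$ with probability at least $1-\gamma$.
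\end{lemma}

\begin{proof}
Let $r=C\ln(1/\beta)$, and consider the slab $|w\cdot x|\le r\theta$, whose mass is $O(r\theta)$. Let $u$ be a unit vector with $\|u-w\|\le\theta$, and let $y$ be the projection of $x$ on a plane containing $u$ and $w$. If $h_u(x)\ne h_w(x)$, then $y$ lies in a double wedge of angle $O(\theta)$, and $|w\cdot x|\le\theta\|y\|$. Outside the slab, this forces $\|y\|\ge r$. By Fact~\ref{fact:lc}(i), the disagreement outside the slab has mass $O(\theta\int_r^\infty te^{-ct}dt)$, which is at most $\beta\theta/4$.

Query random points of the slab, and minimize the empirical error over all such $u$. By Theorem~\ref{thm:vc}, the stated number of queries estimates every conditional error to within $c\beta/r$. The minimizer then loses at most $\beta\theta/2$ to $w^*$ inside the slab, and at most $\beta\theta/2$ outside it.
\end{proof}

Fix a unit vector $w$, and write $x=(z,t)$ with $z\in w^\perp$ and $t=w\cdot x$. For $b>0$, let $\Sigma=\{|t|\le b\}$. Call $z$ \emph{flat} if $f(z,\cdot)$ is positive on $[-b,b]$ and varies there by a factor of at most $2$.

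\begin{lemma}\label{lem:flat}
There is a universal $c_0>0$ such that for $b=c_0/d^2$, a point drawn from $\mu$ conditioned on $\Sigma$ has a flat $z$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
The function $\Phi=\ln(f(0)/f)$ is convex, and $\Phi\ge-d$. For a constant $\kappa\ge1$, let $\Gamma=\{\Phi\le\kappa d\}$. This convex set contains the ball of radius $1/9$ around the origin. Put $\epsilon=\delta/(8d)$ and $b=\epsilon/(200\kappa d)$.

By log-concavity, $\sqrt{f(0)f(x)}\le f(x/2)$. Outside $\Gamma$ we thus have $f(x)\le e^{-\kappa d/2}f(x/2)$, and so $\mu(\reals^d\setminus\Gamma)\le2^de^{-\kappa d/2}$. Since $\mu(\Sigma)\ge cb$, a large enough universal $\kappa$ gives $\mu(\Gamma\cap\Sigma)\ge(1-\delta/2)\mu(\Sigma)$. Moreover, $f((1-\epsilon)x)\ge f(x)^{1-\epsilon}f(0)^\epsilon\ge e^{-\epsilon d}f(x)$. Hence the subset $\Sigma'=(1-\epsilon)(\Gamma\cap\Sigma)$ of $\Sigma$ satisfies
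\[
\mu(\Sigma')\ge(1-\epsilon)^de^{-\epsilon d}\mu(\Gamma\cap\Sigma)\ge(1-\delta)\mu(\Sigma).
\]

Let $x=(z,t)\in\Sigma'$. By convexity, the ball of radius $\epsilon/9$ around $x$ lies in $\Gamma$, so $|\Phi|\le\kappa d$ on it. Therefore $\Phi$ is $(36\kappa d/\epsilon)$-Lipschitz on the ball of radius $\epsilon/18$ around $x$. This ball contains $\{z\}\times[-b,b]$, and $\Phi$ varies on that segment by at most $72\kappa db/\epsilon<\ln2$.
\end{proof}

\begin{lemma}\label{lem:tubes}
There is a universal $c_1>0$ with the following property. Suppose that $\eta\le\eta_0\le c_1/d^2$, and that we are given a unit vector $w$ with $\|w-w^*\|\le c_1/d^2$. With $O(d)$ negative labels, one can find a unit vector within $C\eta_0$ of $w^*$, with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Take $b$ from Lemma~\ref{lem:flat}. The vector $w^*$ is a positive multiple of $w+v$, where $v\in w^\perp$ and $\|v\|\le2c_1/d^2$. Thus $h_{w^*}(z,t)=+1$ if and only if $t\ge-v\cdot z$.

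Let $Z$ be the $z$-part of a point drawn from $\mu$ conditioned on $\Sigma$. By Fact~\ref{fact:lc}(i), for every unit vector $u\in w^\perp$, the variable $u\cdot Z$ has density at most $Ce^{-c|y|}$ at $y$. So there are universal $c_2,C_2>0$ with
\begin{equation}\label{eq:smallball}
\P[|u\cdot Z|<c_2]\le\delta\qquad\text{and}\qquad\P[|u\cdot Z|>C_2]\le\delta .
\end{equation}
Choose a universal $c_3>0$ with $c_3b\le\delta\mu(\Sigma)$, and then $C_3>1$ with $e^{-c_3(C_3-1)/16}\le\delta$. Let $m=\lfloor c_3b/\eta_0\rfloor$. Finally, take $c_1$ small enough that $m\ge1$, $\|v\|\le1$, $C_2\|v\|\le b/2$ and $C_3\eta_0\le b/2$.

Partition $w^\perp$ into cubes of diameter $\eta_0$. A \emph{tube} is the product of a cube with $[-b,b]$. One trial proceeds as follows. Draw an unlabeled point from $\Sigma$, and let $Z$ be its $z$-part. By rejection sampling, draw $m$ further points from its tube. Query these in decreasing order of $t$ until the first negative answer. Let $\hat t$ be the $t$-coordinate of that point, or $-b$ if there is none. A trial costs at most one negative label.

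We claim that
\begin{equation}\label{eq:trial}
\P\big[\,|\hat t+v\cdot Z|\le C_3\eta_0\,\big]\ge1-5\delta .
\end{equation}
Each of the $m$ examples is distributed as $D$ conditioned on $\Sigma$. So the probability that $h_{w^*}$ errs on any of them is at most $m\eta/\mu(\Sigma)\le\delta$. By Lemma~\ref{lem:flat} and Markov's inequality, with probability at least $1-2\delta$, at least half the mass of the tube has a flat $z$. By Eq.~\eqref{eq:smallball}, $|v\cdot Z|\le b/2$ with probability at least $1-\delta$.

Given these last two events, the window $-v\cdot Z-C_3\eta_0\le t<-v\cdot Z-\eta_0$ lies in $[-b,b]$. For a flat $z$, the conditional density of $t$ on $[-b,b]$ is at least $1/(4b)$. So the window holds at least a $(C_3-1)\eta_0/(8b)$ fraction of the mass of the tube. Since $m\ge c_3b/(2\eta_0)$, one of the $m$ points falls in it with probability at least $1-\delta$. Within the tube, $|v\cdot z-v\cdot Z|\le\eta_0$. Hence $h_{w^*}$ is negative in the window, and positive for $t>-v\cdot Z+\eta_0$. This proves Eq.~\eqref{eq:trial}.

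Run $Cd$ independent trials, with results $(Z_i,\hat t_i)$. Slabs have VC dimension $O(d)$. By Theorem~\ref{thm:vc} and Eqs.~\eqref{eq:smallball} and~\eqref{eq:trial}, the following both hold with probability at least $1-\delta$:
\begin{itemize}
\item at least $4/5$ of the trials have $|\hat t_i+v\cdot Z_i|\le C_3\eta_0$;
\item for every unit vector $u\in w^\perp$, at least $4/5$ of the trials have $|u\cdot Z_i|\ge c_2$.
\end{itemize}
Choose any $\hat v\in w^\perp$ such that $|\hat t_i+\hat v\cdot Z_i|\le C_3\eta_0$ in at least $4/5$ of the trials. If $\hat v\ne v$, take $u$ in the direction of $\hat v-v$. Some trial satisfies all three inequalities, so $\|\hat v-v\|\le2C_3\eta_0/c_2$. Return $(w+\hat v)/\|w+\hat v\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
The output $w'$ of Lemma~\ref{lem:margin} disagrees with $w^*$ on a mass of at most $2\eta+\beta\theta$. By Fact~\ref{fact:lc}(ii), there are universal constants $\beta$ and $C_1\ge1$ such that $\|w'-w^*\|\le\theta/2$ whenever $\theta\ge C_1\eta_0$.

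Start from any unit vector with $\theta=2$, and halve $\theta$ in this way until $\theta\le\max\{C_1\eta_0,c_1/d^2\}$. This takes $O(\ln d)$ steps. With $\gamma=c/\ln d$, they use $O(d\ln d)$ queries in total, and all succeed with probability at least $1-\delta$. If $C_1\eta_0<c_1/d^2$, apply Lemma~\ref{lem:tubes}. In either case we now have a unit vector within $C\eta_0$ of $w^*$.

Finally, apply Lemma~\ref{lem:margin} with $\theta=C\eta_0$, $\beta=\alpha/C$ and $\gamma=\delta$. The result has error at most $\eta+\alpha\eta_0$, and the total failure probability is at most $3\delta$.
\end{proof}

\end{document}
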